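\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the High-SNR Oscillation of the Sum Capacity of a Gaussian MAC Strongly Interfering with a P2P Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real 2-user Gaussian multiple access channel (MAC) interferes with a point-to-point link through two fixed strong cross gains of ratio $r$. The interference at the MAC receiver is either absent or very strong. The MAC powers are proportional to $P$, and the power of the link is proportional to $P^\alpha$ with $1/2<\alpha\leq1$. For every irrational $r$ with finite irrationality exponent $\mu$, we show that the sum capacity is $\frac34\log P+\psi-\lambda(P)+o(1)$, where $\lambda(P)$ is an explicit function of the rational approximations of $r$. The constant $\psi$ is found in closed form if $\alpha<1$ or if the two interference powers are equal. Otherwise it is given by a multi-letter expression with explicit bounds. It follows that the upper and lower limits of the sum capacity minus $\frac34\log P$ differ by exactly $(\mu-2)/4$ bits. For rational $r$, we determine the loss in degrees of freedom to leading order as the denominator grows.
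\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, sum capacity, strong interference, lattice codes, irrationality exponent.
\end{IEEEkeywords}

\section{Introduction}
Strong interference is a solved case of the 2-user Gaussian interference channel (IC). Both receivers decode both messages, and the capacity region is an elementary function of the received powers \cite{Carleial,Sato}.

Chaaban and Sezgin \cite{CS} replaced one link of the IC by a 2-user multiple access channel (MAC), keeping the other as a point-to-point (P2P) link, and named this network the PIMAC. When the MAC users interfere strongly and the P2P transmitter interferes very strongly, their outer bound constrains only single rates and sums of two rates. They proved that it is tight under one further condition \cite[Theorem 4]{CS}. If the cross gains of the MAC users are fixed, this condition fails once the P2P power is large. Zhu et al.\ \cite{Zhu} obtained the same outer bound when the MAC receiver sees no interference. They noted that the usual argument for a bound on the sum of all three rates breaks down.

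We ask how many bits separate this outer bound from the sum capacity at high power. In particular, does the sum capacity approach a straight line in $\log P$, as it does for the MAC and the strong IC?

Earlier work on this and related networks has a coarser resolution. Alignment gains in the PIMAC were found in \cite{BW,GCDS}, and a constant-gap result for two interfering MACs was given in \cite{FW}. The degrees of freedom of alignment networks are known to depend on whether the gains are rational \cite{EO,Motahari,WSV}. The closest results at finite power are \cite{NM,OEN}. They approximate the sum capacities of the X channel and of the symmetric $K$-user IC within a constant gap, outside an outage set of gains. They do not determine how much of the loss on the outage set is unavoidable.

We determine this loss for the PIMAC in the two regimes above, with MAC powers proportional to $P$ and P2P power proportional to $P^\alpha$, $1/2<\alpha\leq1$. Let the ratio of the cross gains of the MAC users be irrational, with irrationality exponent $\mu$. Each unusually good rational approximation of the ratio causes a dip in the sum capacity. If $\mu<\infty$, we find the position and depth of the dips up to $o(1)$ bits. For every $\mu$, the resulting oscillation is exactly $(\mu-2)/4$ bits, so a straight-line asymptote of slope $3/4$ exists if and only if $\mu=2$.

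The lower bound uses a lattice code common to both MAC users, as in \cite{NG,OEN}, with dithered probabilistic shaping as in \cite{CDL}. We puncture this code, so that some lattice coordinates are never sent. This repairs the effect of a good approximation and costs half a bit per punctured coordinate. The upper bound shows that no code pays less asymptotically. It follows \cite{EO,WSV} in using an inequality for sums of dilates, but needs the best leading constant in that inequality.

Section \ref{Model} describes the channel, and Section \ref{Bounds} states two bounds that hold at all powers. Sections \ref{Irr} and \ref{Rat} evaluate them for irrational and rational ratios. Section \ref{Conc} lists what remains open. The longer proofs are in the appendices.

\section{System Model}
\label{Model}
The PIMAC has the real outputs
\begin{align}
Y_1&=X_1+X_2+h_{31}X_3+Z_1,\\
Y_2&=h_{12}X_1+h_{22}X_2+X_3+Z_2,
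\end{align}
where the noises are i.i.d.\ $\mathcal{N}(0,1)$. Transmitter $i$ sends an independent message of rate $R_i$ with block-average power at most $P_i$. Messages 1 and 2 are intended for receiver 1, and message 3 for receiver 2. The sum capacity $C_\Sigma$ is the supremum of $R_1+R_2+R_3$ under vanishing average error probability. Logarithms are binary, and $\C(x)=\frac12\log(1+x)$.

Throughout the paper we assume
\begin{equation}
\label{regime}
h_{22}^2\geq h_{12}^2\geq1,\qquad\text{and either}\quad h_{31}=0\quad\text{or}\quad h_{31}^2\geq1+P_1+P_2.
\end{equation}
The order of $h_{12}^2$ and $h_{22}^2$ is only a labeling of the users. We write
\begin{equation*}
r=h_{12}/h_{22},\qquad U=h_{12}X_1,\qquad V=h_{22}X_2,\qquad Q_i=h_{i2}^2P_i\quad(i=1,2).
\end{equation*}
Thus $0<|r|\leq1$. The MAC signal reaches receiver 2 as $U+V$, and receiver 1 as $(U+rV)/h_{12}$.

The outer bound of \cite{CS,Zhu} consists of $R_i\leq\C(P_i)$ for all $i$, $R_1+R_2\leq\C(P_1+P_2)$, and $R_i+R_3\leq\C(Q_i+P_3)$ for $i=1,2$. It gives
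\begin{equation}
\label{old}
C_\Sigma\leq\overline{R}_\Sigma=\tfrac12\left[\C(P_1+P_2)+\C(Q_1+P_3)+\C(Q_2+P_3)\right].
\end{equation}

In all high-power statements, $h_{12}$, $h_{22}$, $\alpha$ and $\gamma_1,\gamma_2,\gamma_3>0$ are fixed, and
\begin{equation}
\label{scaling}
P_1=\gamma_1P,\qquad P_2=\gamma_2P,\qquad P_3=\gamma_3P^\alpha,\qquad \tfrac12<\alpha\leq1,\qquad P\to\infty.
\end{equation}
The gain $h_{31}$ may depend on $P$ subject to (\ref{regime}). For large $P$, $\overline{R}_\Sigma=\frac34\log P+O(1)$ is the largest sum rate in the outer bound. Decoding all messages at both receivers gives at most $\frac12\log P+O(1)$.

\begin{definition}
Let $r$ be irrational, and let $\|x\|$ be the distance from $x$ to the nearest integer. The penalty at power $P$ is
\begin{equation}
\label{lambda}
\lambda(P)=\max_{q\geq2}\frac{\log^+\left(1/F_P(q)\right)}{4\log q},\qquad F_P(q)=\frac{q^2+P\|qr\|^2}{\sqrt P},
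\end{equation}
where $q$ is an integer and $\log^+x=\max\{\log x,0\}$. The irrationality exponent $\mu$ is the supremum of all $\nu$ such that $|r-p/q|<q^{-\nu}$ for infinitely many fractions $p/q$.
\end{definition}

Only $q<P^{1/4}$ can contribute to (\ref{lambda}). The exponent $\mu$ takes every value in $[2,\infty]$. It equals 2 for almost every $r$ \cite{Khinchin} and for every algebraic irrational \cite{Roth}. The numbers with $\mu=\infty$ are the Liouville numbers.

\section{Upper and Lower Bounds}
\label{Bounds}
Call a random vector \emph{regular} if it has finite second moment and finite differential entropy. For independent regular $A,B\in\R^n$, put
\begin{equation*}
s(A,B)=h(A+B)-\tfrac12h(A)-\tfrac12h(B).
\end{equation*}
This depends only on the two laws, and $s(A,A)$ refers to two independent copies. The entropy power inequality gives $s(A,B)\geq n/2$. The level from which the dips are measured is the following quantity.

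\begin{definition}
A triple $X_1,X_2,X_3\in\R^k$ is $\delta$-smooth if $\E|X_i|^2\leq kP_i$ and $X_i=X_i^0+G_i$, where $G_i\sim\mathcal{N}(0,\delta P_iI_k)$ and all six summands are independent. Its value is
\begin{equation*}
\Phi=\frac1k\left[\tfrac12h(X_1+X_2)+h(U+V+X_3)-s(U,V)\right]-\tfrac34\log2\pi e.
\end{equation*}
We let $\Psi=\Psi(P_1,P_2,P_3)$ be the supremum of $\Phi$ over all $k\geq1$, $\delta>0$ and $\delta$-smooth triples.
\end{definition}

\begin{lemma}
\label{PsiLemma}
The function $\Psi$ is nondecreasing in each power. Multiplying all powers by $c>0$ adds $\frac34\log c$ to it. With
\begin{equation*}
\Psi_G=\tfrac14\log\left((P_1+P_2)Q_1Q_2\right)+\C\left(\frac{P_3}{Q_1+Q_2}\right),
\end{equation*}
we have
\begin{equation*}
\Psi_G\leq\Psi\leq\min\left\{\Psi_G+\tfrac12\log\frac{Q_1+Q_2}{2\sqrt{Q_1Q_2}},\ \tfrac14\log\left((P_1+P_2)(Q_1+P_3)(Q_2+P_3)\right)\right\}.
\end{equation*}
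\end{lemma}
\begin{proof}
A smooth triple remains smooth for larger powers, with a smaller $\delta$. The second claim follows by scaling the inputs. Gaussian inputs of full power have value $\Psi_G$. Both upper bounds follow by maximizing entropies under the power constraints. For the first, we use $s(U,V)\geq k/2$. For the second, we use
\begin{equation*}
h(U+V+X_3)-s(U,V)\leq\tfrac12h(U+X_3)+\tfrac12h(V+X_3),
\end{equation*}
which holds because $I(X_3;X_3+U+V)$ exceeds neither $I(X_3;X_3+U)$ nor $I(X_3;X_3+V)$.
\end{proof}

The converse needs to limit $h(qU+pV)$ when $U+V$ has small entropy.

\begin{lemma}
\label{Dilates}
For every $\epsilon>0$ there is a constant $c_\epsilon\geq1$ with the following property. Put $L_\epsilon(q)=(2+\epsilon)\log q+c_\epsilon$. For all $n$, all independent regular $X,Y\in\R^n$, and all integers $1\leq|p|\leq q$,
\begin{equation*}
h(qX+pY)\leq\tfrac12h(X)+\tfrac12h(Y)+L_\epsilon(q)\,s(X,Y).
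\end{equation*}
\end{lemma}
\begin{proof}
We pass to a vector whose repeated sums grow slowly in entropy, and then expand $p$ and $q$ in a large base. See Appendix \ref{DilatesProof}.
\end{proof}

Inequalities of this form with larger leading constants appear in \cite{WSV,MK}, following Bukh's result for sets \cite{Bukh}. Gaussian vectors show that the constant 2 cannot be lowered.

\begin{theorem}
\label{Upper}
Assume (\ref{regime}). For all $\epsilon>0$, $t\geq h_{12}^2$ and integers $1\leq|p|\leq q$,
\begin{equation}
\label{UB}
C_\Sigma\leq\Psi(P_1+2t,P_2+2t,P_3+1)+1-\frac{\frac14\log(t/h_{12}^2)+\log q-E}{L_\epsilon(q)},
\end{equation}
where
\begin{equation*}
E=\C\left(2Q_2(r-p/q)^2\right)+\C\left(\frac{Q_1+1}{t}\right)+\C\left(\frac{Q_2+1}{t}\right).
\end{equation*}
\end{theorem}
\begin{proof}
A large MAC rate forces a noisy version of $qU+pV$ to have large entropy. Lemma \ref{Dilates} then bounds the entropy of the interference from below. See Appendix \ref{UpperProof}.
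\end{proof}

In the lower bound, $\ell$ is the number of punctured coordinates per channel use, and $\beta$ sets the density of the lattice.

\begin{theorem}
\label{Lower}
Assume (\ref{regime}). Take a $\delta$-smooth triple in $\R^k$, and put $O_1=X_1+X_2+Z_1$ and $O_2=Y_2$. Suppose that a real $\beta$ and a rational $\ell>0$ satisfy
\begin{align}
\label{cond1}
\tfrac1kh(U,V|O_j)&\geq2\beta,\\
\label{cond2}
\tfrac1kh(qU+pV|O_j)+\tfrac\ell2\log(q^2+p^2)&\geq\beta
\end{align}
for $j=1,2$ and all coprime $(q,p)\in\mathbb{Z}^2$. Then
\begin{equation}
\label{LB}
C_\Sigma\geq\tfrac1kI(X_1,X_2;O_1)+\min\{\rho,\C(\delta P_3)\},
\end{equation}
where $\rho=\frac1kI(X_3;Y_2)+\beta-\frac12\log2\pi e-\frac\ell2$.
\end{theorem}
\begin{proof}
We append dummy coordinates to $U$ and $V$, and use the cosets of the extended vectors modulo a random lattice for time sharing. See Appendix \ref{LowerProof}.
\end{proof}

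\section{The PIMAC with an irrational ratio of cross gains}
\label{Irr}
At high power the two bounds meet, which gives our main result.

\begin{theorem}
\label{Main}
Assume (\ref{regime}) and (\ref{scaling}), and let $r$ be irrational. Then
\begin{equation}
\label{main}
C_\Sigma=\tfrac34\log P+\psi-\lambda(P)+o\left(1+\lambda(P)\right),
\end{equation}
where
\begin{equation*}
\psi=\begin{cases}
\frac14\log\left(h_{12}^2h_{22}^2\gamma_1\gamma_2(\gamma_1+\gamma_2)\right)&\text{if }\alpha<1,\\
\Psi(\gamma_1,\gamma_2,\gamma_3)&\text{if }\alpha=1.
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
We apply Theorem \ref{Upper} with a good approximation $p/q$ of $r$, and Theorem \ref{Lower} with $\ell$ slightly above $2\lambda(P)$. See Appendix \ref{MainProof}.
\end{proof}

\subsection{The size of the oscillation}
The constant $\psi$ cancels when the highest and lowest points of the curve are compared.

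\begin{theorem}
\label{Osc}
Under the assumptions of Theorem \ref{Main},
\begin{equation*}
\limsup_{P\to\infty}\left(C_\Sigma-\tfrac34\log P\right)=\psi,\qquad
\liminf_{P\to\infty}\left(C_\Sigma-\tfrac34\log P\right)=\psi-\frac{\mu-2}{4}.
\end{equation*}
If $\mu<\infty$, the error term in (\ref{main}) is $o(1)$.
\end{theorem}
\begin{proof}
By (\ref{main}), it suffices to show that $\limsup\lambda(P)=(\mu-2)/4$ and $\liminf\lambda(P)=0$. For fixed $q$ we have $F_P(q)\to\infty$. Hence, along powers with $\lambda(P)>0$, the maximizer in (\ref{lambda}) tends to infinity.

We have $F_P(q)\geq2q\|qr\|$, with equality at $P=q^2/\|qr\|^2$. Therefore
\begin{equation*}
\limsup_{P\to\infty}\lambda(P)=\limsup_{q\to\infty}\frac{\log^+\left(1/(2q\|qr\|)\right)}{4\log q}=\frac{\mu-2}{4}.
\end{equation*}

Next, let $q_j$ be the denominators of the convergents of $r$, and take $P=q_j^4$. For $1\leq q<q_j$ we have $\|qr\|\geq1/(2q_j)$ \cite{Khinchin}, so $F_P(q)\geq1/4$. For $q\geq q_j$ we have $F_P(q)\geq1$. The numerator in (\ref{lambda}) is thus at most 2, and $\lambda(q_j^4)\to0$.
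\end{proof}

For instance, a ratio with $\mu=6$ makes $C_\Sigma-\frac34\log P$ swing by one bit infinitely often, up to $o(1)$. The irrationality exponent can be read off the sum capacity curve.

\subsection{A weaker P2P transmitter}
For $\alpha<1$, the bound (\ref{old}) equals $\frac34\log P+\psi+o(1)$. Theorems \ref{Main} and \ref{Osc} then give its distance from the sum capacity.

\begin{corollary}
Assume (\ref{regime}) and (\ref{scaling}) with $\alpha<1$, and let $r$ be irrational. Then $\overline{R}_\Sigma-C_\Sigma=\lambda(P)+o(1+\lambda(P))$. This gap tends to zero if and only if $\mu=2$.
\end{corollary}

\subsection{Equal interference powers}
For $Q_1=Q_2$, Lemma \ref{PsiLemma} gives $\Psi=\Psi_G$, so the case $\alpha=1$ also has a closed form.

\begin{corollary}
Assume (\ref{regime}) and (\ref{scaling}) with $\alpha=1$ and $Q_1=Q_2=Q$. If $r$ is irrational and $\mu<\infty$, then
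\begin{align*}
C_\Sigma&=\tfrac14\log(P_1+P_2)+\tfrac12\log\left(Q+\tfrac12P_3\right)-\lambda(P)+o(1),\\
\overline{R}_\Sigma-C_\Sigma&=\tfrac12\log\frac{2Q+2P_3}{2Q+P_3}+\lambda(P)+o(1).
\end{align*}
\end{corollary}

As an example, take $h_{12}=1$ and $h_{22}=\sqrt2$. With $P_1=P_3=P$ and $P_2=P/2$, we get $C_\Sigma=\frac34\log\frac{3P}{2}+o(1)$. In the limit this is $\frac12\log\frac43\approx0.21$ bits below (\ref{old}). With $P_1=P_2=P_3=P$, the interference powers differ. The asymptote still exists, and Lemma \ref{PsiLemma} locates it within $0.043$ bits.

\section{The PIMAC with a rational ratio of cross gains}
\label{Rat}
A rational ratio behaves like a single dip that never ends, and the loss grows in proportion to $\log P$.

\begin{theorem}
\label{RatThm}
Assume (\ref{regime}) and (\ref{scaling}), and let $r=p_0/q_0$ in lowest terms with $q_0\geq1$. For every $\epsilon>0$,
\begin{equation*}
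\frac{\log P}{4L_\epsilon(q_0)}-O(1)\leq\tfrac34\log P-C_\Sigma\leq\frac{\log P}{4\log(p_0^2+q_0^2)}+O(1).
\end{equation*}
Consequently, every limit point of $C_\Sigma/(\frac12\log P)$ has the form $\frac32-\frac{1+o(1)}{4\log q_0}$, where $o(1)$ refers to $q_0\to\infty$.
\end{theorem}
\begin{proof}
Only the fraction $p_0/q_0$ matters in Theorems \ref{Upper} and \ref{Lower}. See Appendix \ref{MainProof}.
\end{proof}

Together with Theorem \ref{Osc}, this shows that under (\ref{regime}) and (\ref{scaling}) the gap $\overline{R}_\Sigma-C_\Sigma$ stays bounded if and only if $r$ is neither rational nor a Liouville number.

\section{Conclusion}
\label{Conc}
In the regime (\ref{regime}), (\ref{scaling}), good rational approximations of the ratio of cross gains lower the sum capacity itself, and not only the rate of a particular alignment scheme. For irrational non-Liouville ratios, punctured lattice codes attain the sum capacity up to a vanishing term. We have not found a closed form for $\psi$ when $\alpha=1$ and $Q_1\neq Q_2$, nor the exact degrees of freedom at a general rational ratio. The range $0<h_{31}^2<1+P_1+P_2$ is not covered.

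\appendices

\section{Proof of Lemma \ref{Dilates}}
\label{DilatesProof}
Distinct summands are independent throughout this appendix. For regular $T$, put $\Delta(A;T)=h(A+T)-h(T)=I(A;A+T)$. This depends only on the two laws, and is unchanged when both are multiplied by the same nonzero scalar. We use the following rules of entropic sumset calculus (cf.\ \cite{KM}):
\begin{align}
\label{E1}\Delta(A;T+T')&\leq\Delta(A;T),\\
\label{E2}\Delta(A+A';T)&\leq\Delta(A;T)+\Delta(A';T),\\
\label{E3}\Delta((c+c')A;T+T')&\leq\Delta(cA;T)+\Delta(c'A;T'),\\
\label{E4}\Delta(A;T)&\leq\Delta(A;T')+\Delta(T';T),\\
\label{E5}\Delta(-T;T)&\leq2\Delta(T;T).
\end{align}
Rule (\ref{E1}) is data processing, and (\ref{E2}) follows from it by adding one summand at a time. For (\ref{E3}), reveal both $cA+T$ and $c'A+T'$, which are independent given $A$. For (\ref{E4}), combine $h(A+T)\leq h(A+T'+T)$ with (\ref{E1}). For (\ref{E5}), take three copies of $T$ and note that
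\begin{equation*}
I(T_1;T_2-T_1)\leq I(T_1;T_1+T_3,T_2+T_3)\leq2h(T_1+T_3)-2h(T).
\end{equation*}

Fix an integer $b\geq1$ and set
\begin{equation*}
M=2^b,\qquad \eta=\frac{1}{2b\,3^{4b}},\qquad s_0=s(X,Y)>0,\qquad \sigma=(1+1/b)s_0.
\end{equation*}

\emph{Step 1: a vector with slowly growing sums.} We construct a regular $W$ such that, if $\Sigma_j$ denotes a sum of $j$ copies of $W$, then
\begin{equation}
\label{Wprop}
s(W,Y)\leq\sigma/\eta,\qquad h(\Sigma_{2j})-h(\Sigma_j)\leq\sigma\quad\text{for }j=1,2,4,\dots,M^4/2.
\end{equation}
The penalized minimization and the fibring inequality used here are adapted from Gowers, Green, Manners and Tao \cite{GGMT}.

For regular laws $A,B$ on $\R^n$, let $\tau(A,B)=s(A,B)+\eta s(A,Y)$. Its infimum $\tau_*$ satisfies $0\leq\tau_*\leq\tau(X,Y)=(1+\eta)s_0$. Take copies $A_1,A_2$ of $A$ and $B_1,B_2$ of $B$, and put $D=A_1+B_2$ and $D'=B_1+A_2$. Let $A_D$ be the conditional law of $A_1$ given $D$, and $B_{D'}$ that of $B_1$ given $D'$. These laws are almost surely regular, and
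\begin{equation}
\label{fibre}
h(A_1|D)=h(B_1|D')=h(A)+h(B)-h(D).
\end{equation}
The chain rule gives
\begin{equation*}
2h(A+B)=h(A_1+B_1,D+D')\geq h(D+D')+h(A_1+B_1|D,D').
\end{equation*}
Since $A_1$ and $B_1$ are independent given $(D,D')$, this and (\ref{fibre}) yield
\begin{equation*}
s(D,D')+\E\,s(A_D,B_{D'})\leq2s(A,B).
\end{equation*}
Moreover, $h(D+Y)\leq h(D)+h(A+Y)-h(A)$ by (\ref{E1}), and $h(A_1+Y|D)\leq h(A+Y)$. With (\ref{fibre}) these yield
\begin{equation*}
s(D,Y)+\E\,s(A_D,Y)\leq2s(A,Y)+s(A,B).
\end{equation*}
Because $\tau(A_D,B_{D'})\geq\tau_*$ almost surely, we conclude that
\begin{equation}
\label{rec}
\tau(A+B,A+B)\leq(2+\eta)\tau(A,B)-\tau_*.
\end{equation}

Choose $A,B$ with $u_0=\tau(A,B)-\tau_*\leq\eta s_0$, and let $W=A+B$. For $i\geq1$, put $u_i=\tau(\Sigma_{2^{i-1}},\Sigma_{2^{i-1}})-\tau_*$. By (\ref{rec}),
\begin{equation*}
u_{i+1}\leq(2+\eta)u_i+\eta\tau_*\leq3u_i+2\eta s_0\qquad(i\geq0),
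\end{equation*}
so $u_i+\eta s_0\leq2\cdot3^i\eta s_0$. Hence $\tau_*+u_i\leq\sigma$ for $1\leq i\leq4b$, which implies (\ref{Wprop}).

\emph{Step 2: one digit.} By (\ref{E1}), the increments $h(\Sigma_{j+1})-h(\Sigma_j)=\Delta(W;\Sigma_j)$ are nonincreasing. Thus (\ref{Wprop}) gives $\Delta(W;\Sigma_j)\leq2\sigma/j$ for $j=2,4,\dots,M^4$.

Let $G$ have the law of $\Sigma_{M^2}$. For an integer $1\leq c\leq M$, (\ref{E1}) and (\ref{E3}) give
\begin{equation*}
\Delta(cW;G)\leq\Delta(cW;\Sigma_{cM})\leq c\,\Delta(W;\Sigma_M)\leq2\sigma.
\end{equation*}
Also, $\Delta(-cW;G)\leq\Delta(-cW;-G)+2\Delta(G;G)$ by (\ref{E4}) and (\ref{E5}), and $\Delta(G;G)\leq\sigma$. Therefore
\begin{equation}
\label{digit}
\Delta(cW;G)\leq4\sigma\qquad\text{for all integers }|c|\leq M.
\end{equation}
Next, (\ref{E3}) and (\ref{E2}) give
\begin{equation*}
\Delta(MG;\Sigma_{M^4})\leq M\Delta(G;\Sigma_{M^3})\leq M^3\Delta(W;\Sigma_{M^3})\leq2\sigma.
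\end{equation*}
Since $h(MG+\Sigma_{M^2})\leq h(MG+\Sigma_{M^4})$ and $h(\Sigma_{M^4})\leq h(G)+2b\sigma$, we obtain
\begin{equation}
\label{shift}
\Delta(MG;G)\leq(2b+2)\sigma.
\end{equation}

\emph{Step 3: all digits.} Let $d=1+\lfloor(\log q)/b\rfloor$ and $T=\sum_{i=0}^{d-1}M^iG^{(i)}$, where the $G^{(i)}$ are copies of $G$. Add these terms in increasing order. By (\ref{E1}), (\ref{shift}) and $h(G)\leq h(W)+2b\sigma$,
\begin{equation*}
h(T)\leq h(W)+d(2b+2)\sigma.
\end{equation*}
Both $|p|$ and $q$ have at most $d$ digits in base $M$. By (\ref{E3}) and (\ref{digit}), $\Delta(pW;T)$ and $\Delta(qW;T)$ are at most $4d\sigma$. With $W'$ a copy of $W$, (\ref{E2}) now gives
\begin{equation*}
h(qW+pW')\leq h(qW+pW'+T)\leq h(W)+d(2b+10)\sigma.
\end{equation*}

Finally, add $qW+pW'$ to $qX+pY$, and use (\ref{E1}), (\ref{E2}) and (\ref{E4}):
\begin{align*}
h(qX+pY)&\leq h(qW+pW')+\Delta(X;W)+\Delta(Y;W)\\
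&\leq h(W)+\Delta(X;Y)+2\Delta(Y;W)+d(2b+10)\sigma\\
&=h(X+Y)+2s(W,Y)+d(2b+10)\sigma.
\end{align*}
By (\ref{Wprop}), the last line exceeds $\frac12h(X)+\frac12h(Y)$ by at most
\begin{equation*}
\left[1+\left(1+\tfrac1b\right)\left(\tfrac2\eta+2b+10+\left(2+\tfrac{10}{b}\right)\log q\right)\right]s_0.
\end{equation*}
Choosing $b$ with $(1+1/b)(2+10/b)\leq2+\epsilon$ proves the lemma.

\section{Proof of Theorem \ref{Upper}}
\label{UpperProof}
Let $X_1,X_2,X_3\in\R^n$ be the codewords of a reliable code. Give $X_3$ to receiver 1. By Fano's inequality, it suffices to bound $I_1+I_2$, where
\begin{equation*}
nI_1=I(X_1,X_2;X_1+X_2+Z_1),\qquad nI_2=I(X_3;Y_2).
\end{equation*}
Take independent white Gaussian vectors $Z',Z''$ of variance $1/2$ and $N_1,N_2$ of variance $t$. Define
\begin{equation*}
\tilde U=U+Z',\quad \tilde V=V+Z'',\quad T_1=\tilde U+N_1,\quad T_2=\tilde V+N_2,\quad T=(T_1,T_2),
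\end{equation*}
and
\begin{align*}
nJ&=\tfrac12I(U;\tilde U)+\tfrac12I(V;\tilde V)=\tfrac12h(\tilde U)+\tfrac12h(\tilde V)-\tfrac n2\log\pi e,\\
n\bar s&=h(\tilde U+\tilde V|T)-\tfrac12h(\tilde U|T_1)-\tfrac12h(\tilde V|T_2).
\end{align*}
The triple $\hat X_1=T_1/h_{12}$, $\hat X_2=T_2/h_{22}$, $\hat X_3=X_3+Z_2$ is smooth for the powers $(P_1+2t,P_2+2t,P_3+1)$. Write $\hat\Psi$ for $\Psi$ at these powers, and put $\hat I=\frac1nh(\hat X_1+\hat X_2)-\frac12\log2\pi e$.

\emph{The MAC rate.} Each of the two independent inputs can be given to the receiver when the other is decoded. Since $h_{12}^2,h_{22}^2\geq1$, this shows $I_1\leq2J$. The Gaussian noise in $\hat X_1+\hat X_2$ has variance at least $t/h_{12}^2\geq1$, so $I_1\leq\hat I$. We thus have
\begin{equation}
\label{U1}
I_1-J\leq\hat I/2,\qquad \hat I\geq\tfrac12\log(t/h_{12}^2).
\end{equation}

\emph{The P2P rate.} We have $h(\tilde U|T_1)=h(\tilde U)+h(N_1)-h(T_1)$, the same identity for $\tilde V$, and
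\begin{equation*}
h(\tilde U+\tilde V|T)\leq h(\tilde U+\tilde V|T_1+T_2)=h(\tilde U+\tilde V)+h(N_1+N_2)-h(T_1+T_2).
\end{equation*}
Hence $n\bar s\leq s(\tilde U,\tilde V)+n/2-s(T_1,T_2)$, or equivalently
\begin{equation*}
h(\tilde U+\tilde V)\geq s(T_1,T_2)+n(\bar s+J-1)+\tfrac n2\log2\pi e.
\end{equation*}
Now $nI_2=h(Y_2)-h(\tilde U+\tilde V)$ and $h(Y_2)\leq h(T_1+T_2+\hat X_3)$. The definition of $\hat\Psi$ therefore gives
\begin{equation}
\label{U2}
I_2\leq\hat\Psi-\hat I/2+1-\bar s-J.
\end{equation}

\emph{A lower bound on $\bar s$.} Since $h_{12}^2\geq1$, we have $nI_1\leq I(U,V;U+rV+Z'+Z'')$. This output is the sum of $U+\frac pqV+Z'$ and $(r-\frac pq)V+Z''$, which are independent given $(U,V)$. Hence
\begin{align*}
nI_1&\leq h\left(\tilde U+\tfrac pqV\right)-h(Z')+n\C\left(2Q_2(r-p/q)^2\right)\\
&\leq h(q\tilde U+p\tilde V)-n\log q-\tfrac n2\log\pi e+n\C\left(2Q_2(r-p/q)^2\right).
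\end{align*}
Given $T$, the vectors $\tilde U$ and $\tilde V$ are independent and almost surely regular. Apply Lemma \ref{Dilates} to their conditional laws and average:
\begin{align*}
h(q\tilde U+p\tilde V)&\leq h(q\tilde U+p\tilde V|T)+I(\tilde U;T_1)+I(\tilde V;T_2)\\
&\leq nJ+\tfrac n2\log\pi e+nL\bar s+n\C\left(\tfrac{Q_1+1}{t}\right)+n\C\left(\tfrac{Q_2+1}{t}\right),
\end{align*}
where $L=L_\epsilon(q)\geq1$. Combining the last two displays gives
\begin{equation}
\label{U3}
L\bar s\geq I_1-J+\log q-E.
\end{equation}

From (\ref{U2}) and (\ref{U3}),
\begin{equation*}
I_1+I_2\leq\hat\Psi+1+\left(1-\frac1L\right)\left(I_1-J-\frac{\hat I}{2}\right)-\frac{\hat I/2+\log q-E}{L}.
\end{equation*}
The two inequalities in (\ref{U1}) turn this into (\ref{UB}).

\section{Proof of Theorem \ref{Lower}}
\label{LowerProof}
\emph{The construction.} Take $N$ independent copies of the triple and the noises, and denote the concatenations by bold letters. Let $n=Nk$, where $N$ is such that $\ell n$ is an integer and $m=n+\ell n\geq3$. Let $A_1,A_2\in\R^{\ell n}$ be independent white Gaussian vectors with $h(A_i)=-n\beta$. Their variance does not depend on $N$. Put
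\begin{equation*}
W_1=(\mathbf U,A_1),\qquad W_2=(\mathbf V,A_2),\qquad W=(W_1,W_2).
\end{equation*}
Conditions (\ref{cond1}) and (\ref{cond2}) say precisely that
\begin{equation}
\label{nonneg}
h(W|\mathbf O_j)\geq0,\qquad h(qW_1+pW_2|\mathbf O_j)\geq0.
\end{equation}

For a lattice $\Lambda\subset\R^m$ of covolume 1, let $S_i=W_i\bmod\Lambda$ and $S=(S_1,S_2)$. The torus $\R^m/\Lambda$ has volume 1, so entropies on it are nonpositive. In particular, $D_j=-h(S|\mathbf O_j)\geq0$. We first find lattices with $D_1+D_2=o(n)$ as $N\to\infty$.

\emph{Choice of the lattice.} Draw $\Lambda$ from the invariant probability measure on lattices of covolume 1. The mean value theorems of Siegel \cite{Siegel} and Rogers \cite{Rogers} state that, for $m\geq3$ and nonnegative Borel functions $g$ and $F$,
\begin{equation*}
\E_\Lambda\sum_{v\in\Lambda\setminus\{0\}}g(v)=\int g,\qquad
\E_\Lambda\sum_{\substack{v_1,v_2\in\Lambda\\ \text{linearly independent}}}F(v_1,v_2)=\iint F.
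\end{equation*}
Let $\mathcal P$ contain one of $\pm(q,p)$ for each coprime pair. Every nonzero linearly dependent pair in $\Lambda^2$ is uniquely of the form $(pv,-qv)$, with $(q,p)\in\mathcal P$ and $v\in\Lambda\setminus\{0\}$.

Fix $j$. Let $f$ and $f_{q,p}$ be the conditional densities of $W$ and $qW_1+pW_2$ given $\mathbf O_j$, with the conditioning suppressed. Completing $(q,p)$ to a matrix of determinant 1 shows that
\begin{equation*}
\int f(w_1+px,w_2-qx)\,dx=f_{q,p}(qw_1+pw_2).
\end{equation*}
Since $D_j=\E\log\sum_{v\in\Lambda^2}f(W+v)$, Jensen's inequality in $\Lambda$ gives
\begin{equation}
\label{avg}
\E_\Lambda D_j\leq\E\log\Big(1+f(W)+\sum_{(q,p)\in\mathcal P}f_{q,p}(qW_1+pW_2)\Big).
\end{equation}

Given $\mathbf O_j$ and $\mathbf X_1^0,\mathbf X_2^0,\mathbf X_3^0$, the vector $W$ is Gaussian with covariance at least $cI_{2m}$, for some $c>0$ independent of $N$. Thus $f_{q,p}\leq(2\pi c(q^2+p^2))^{-m/2}$. By dominated convergence, the terms in (\ref{avg}) with $q^2+p^2\geq1/c$ have sum at most 1 for large $N$.

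Call the remaining density terms, including $f(W)$, $\xi_1,\dots,\xi_a$. Their number $a$ does not depend on $N$. Each $\log\xi_i$ is an i.i.d.\ sum over the $N$ blocks plus an i.i.d.\ sum over the $\ell n$ dummy coordinates. The summands are integrable, because the densities are bounded and the second moments are finite. By (\ref{nonneg}), $\E\log\xi_i\leq0$. The law of large numbers in $L^1$ gives $\E\log^+\xi_i=o(n)$, and so
\begin{equation*}
\E_\Lambda D_j\leq\log(a+2)+\sum_{i=1}^a\E\log^+\xi_i=o(n).
\end{equation*}
We fix lattices with $D_1+D_2=o(n)$.

\emph{The rates.} Treat $n$ channel uses as one symbol. The three inputs are independent given $S$ and meet the power constraints on average. We may therefore use random coding with $S$ as a coded time-sharing variable \cite{EGK}. Receiver 2 treats interference as noise. Receiver 1 decodes and removes $\mathbf X_3$ if $h_{31}\neq0$, and then decodes the MAC messages.

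Since $I(S;\mathbf O_j)\leq D_j$, the MAC achieves the sum rate
\begin{equation*}
\tfrac1nI(\mathbf X_1,\mathbf X_2;\mathbf O_1|S)\geq\tfrac1kI(X_1,X_2;O_1)-D_1/n.
\end{equation*}
For receiver 2, put $\mathbf B=\mathbf U+\mathbf V+\mathbf Z_2$. Then
\begin{align*}
I(\mathbf X_3;\mathbf Y_2|S)&=I(\mathbf X_3;\mathbf Y_2)-I(S;\mathbf Y_2)+I(S;\mathbf B)\\
&\geq I(\mathbf X_3;\mathbf Y_2)-D_2+h(S_1+S_2)-h(S_1+S_2|\mathbf B),
\end{align*}
where $S_1+S_2$ is formed on the torus. By independence, $h(S_1+S_2)\geq h(S_1)\geq h(S)\geq-D_1$. Furthermore,
\begin{equation*}
S_1+S_2-(\mathbf B,0)=(-\mathbf Z_2,A_1+A_2)\bmod\Lambda.
\end{equation*}
Reduction modulo $\Lambda$ cannot increase entropy, so
\begin{equation*}
h(S_1+S_2|\mathbf B)\leq h(\mathbf Z_2)+h(A_1+A_2)=\tfrac n2\log2\pi e-n\beta+\tfrac{\ell n}{2}.
\end{equation*}
Hence $I(\mathbf X_3;\mathbf Y_2|S)\geq n\rho-o(n)$.

Finally, suppose $h_{31}\neq0$. The input $\mathbf X_3$ is independent of $S$, and Gaussian noise is the worst noise for a Gaussian input \cite{DC}. By (\ref{regime}),
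\begin{equation*}
I(\mathbf X_3;\mathbf Y_1|S)\geq I(\mathbf X_3;\mathbf Y_1)\geq I(\mathbf G_3;\mathbf Y_1|\mathbf X_3^0)\geq n\C\left(\frac{\delta h_{31}^2P_3}{1+P_1+P_2}\right)\geq n\C(\delta P_3).
\end{equation*}
Letting $N\to\infty$ proves (\ref{LB}).

\section{Proofs of Theorems \ref{Main} and \ref{RatThm}}
\label{MainProof}
Lemma \ref{PsiLemma} gives $\Psi=\frac34\log P+\psi+o(1)$. For $\alpha=1$ this is the scaling property. For $\alpha<1$ it follows by comparing $\Psi_G$ with the second upper bound. We fix $\epsilon>0$ and write $\lambda=\lambda(P)$.

\emph{Converse.} Take $t=\theta P$ in Theorem \ref{Upper}, where $2\theta=\epsilon\min\{\gamma_1,\gamma_2\}$. For large $P$, Lemma \ref{PsiLemma} bounds the first term of (\ref{UB}) by $\Psi+\frac34\log(1+\epsilon)$. Also, $E\leq\C(P(r-p/q)^2)+O(1)$ uniformly in $p$ and $q$. Thus there is a constant $c_0$, independent of $P$, $p$ and $q$, such that
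\begin{equation}
\label{conv}
C_\Sigma\leq\Psi+\tfrac34\log(1+\epsilon)+1-\frac{1}{L_\epsilon(q)}\left[2\log q-\tfrac12\log\frac{q^2+P(qr-p)^2}{\sqrt P}-c_0\right].
\end{equation}
For rational $r$, the choice $(q,p)=(q_0,p_0)$ gives the left inequality of Theorem \ref{RatThm}.

Let $r$ be irrational. If $\lambda>0$, let $q$ attain the maximum in (\ref{lambda}). If $\lambda=0$, use Dirichlet's theorem to choose $1\leq q\leq P^{1/4}$ with $\|qr\|\leq P^{-1/4}$. In both cases $F_P(q)\leq2q^{-4\lambda}\leq2$, which forces $q\to\infty$ as $P\to\infty$. The integer $p$ nearest to $qr$ then satisfies $1\leq|p|\leq q$ for large $P$. The bracket in (\ref{conv}) is at least $2(1+\lambda)\log q-c_0-\frac12$. Therefore
\begin{equation*}
\limsup_{P\to\infty}\frac{C_\Sigma-\Psi+\lambda}{1+\lambda}\leq\tfrac34\log(1+\epsilon)+\frac{\epsilon}{2+\epsilon}.
\end{equation*}
Letting $\epsilon\to0$ gives the upper bound in (\ref{main}).

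\emph{Achievability.} If $\alpha=1$, fix a smooth triple for the powers $(\gamma_1,\gamma_2,\gamma_3)$ whose value is within $\epsilon$ of the supremum, and multiply it by $\sqrt P$. If $\alpha<1$, take scalar Gaussian inputs of full power. In both cases $k$ and $\delta$ are independent of $P$, and $\Phi\geq\Psi-\epsilon$ for large $P$. The constants below may depend on this choice, but not on $P$, $p$ or $q$.

Define $\beta$ by
\begin{equation*}
2k\beta=h(U,V|O_1)=h(U)+h(V)-I(X_1,X_2;O_1),
\end{equation*}
so that (\ref{cond1}) holds for $j=1$. By smoothness and the power constraints, each of $h(U)$, $h(V)$ and $I(X_1,X_2;O_1)$ is $\frac k2\log P+O(1)$. Hence $\beta=\frac14\log P+O(1)$.

To check the other conditions, we also condition on $X_1^0,X_2^0,X_3^0$, which can only lower the entropies. Given these vectors and $O_j$, the coordinate pairs of $(U,V)$ are independent Gaussians with covariance $K_j$, where
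\begin{equation*}
K_1^{-1}=K_0^{-1}+\frac{(1,r)^{\mathsf T}(1,r)}{h_{12}^2},\qquad
K_2^{-1}=K_0^{-1}+\frac{(1,1)^{\mathsf T}(1,1)}{1+\delta P_3},\qquad
K_0=\operatorname{diag}(\delta Q_1,\delta Q_2).
\end{equation*}
The trace of $K_2^{-1}$ is $O(P^{-\alpha})$, so both eigenvalues of $K_2$ are at least a constant times $P^\alpha$. Since $\alpha>1/2$, conditions (\ref{cond1}) and (\ref{cond2}) hold for $j=2$ and every $\ell>0$ once $P$ is large.

For $j=1$, we have $\det K_1=\delta^2Q_1Q_2/(1+\delta P_1+\delta P_2)$, which has order $P$, and
\begin{equation*}
(q,p)K_1(q,p)^{\mathsf T}=\det K_1\left[\frac{p^2}{\delta Q_1}+\frac{q^2}{\delta Q_2}+\frac{(qr-p)^2}{h_{12}^2}\right].
\end{equation*}
Consequently, there is a constant $c_1>0$ such that (\ref{cond2}) holds for $j=1$ whenever
\begin{equation}
\label{suff}
\tfrac12\log\frac{q^2+P(qr-p)^2}{\sqrt P}+\tfrac\ell2\log(q^2+p^2)\geq c_1.
\end{equation}

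Suppose that (\ref{suff}) holds for all coprime pairs. We have $\rho\leq\C(P_3/(\delta Q_1))+\beta=\frac14\log P+O(1)$, so the minimum in (\ref{LB}) equals $\rho$ for large $P$. Moreover,
\begin{equation*}
h(O_1)\geq h(X_1+X_2),\qquad h(Y_2)\geq h(U+V+X_3),
\end{equation*}
and (\ref{E1}) gives $h(U+V+Z_2)\leq h(U+V)+k\C(1/(\delta Q_1))$. Substituting these bounds and the definition of $\beta$ in (\ref{LB}) yields
\begin{equation}
\label{ach}
C_\Sigma\geq\Phi-\frac\ell2-\C\left(\frac{1}{\delta Q_1}\right)\geq\Psi-\epsilon-\frac\ell2-o(1).
\end{equation}

It remains to choose $\ell$. For irrational $r$, take a rational $\ell\in[2\lambda+\epsilon,2\lambda+2\epsilon]$. If $|q|\geq\max\{2,2^{c_1/\epsilon}\}$, then (\ref{lambda}) shows that the left side of (\ref{suff}) is at least $(\ell-2\lambda)\log|q|\geq c_1$. For the finitely many other values of $q$, the numbers $|qr-p|$ are bounded away from zero, so (\ref{suff}) holds for large $P$. Thus (\ref{ach}) gives $C_\Sigma\geq\Psi-\lambda-2\epsilon-o(1)$. As $\epsilon$ is arbitrary, Theorem \ref{Main} follows.

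For $r=p_0/q_0$, every coprime pair other than $\pm(q_0,p_0)$ has $|qr-p|\geq1/q_0$, and so satisfies (\ref{suff}) for large $P$. The two remaining pairs satisfy it when
\begin{equation*}
\frac\ell2\geq\frac{\frac14\log P+c_1}{\log(p_0^2+q_0^2)}.
\end{equation*}
Taking a rational $\ell$ that meets this bound to within 1, and using (\ref{ach}), gives the right inequality of Theorem \ref{RatThm}. Its last assertion follows from $2\log q_0\leq\log(p_0^2+q_0^2)\leq2\log q_0+1$, since $\epsilon$ is arbitrary.

\end{document}
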